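# Exhaustive Search Is Nearly Optimal for Fair Sum of Radii Clustering with Many Groups, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to solve $k$-min-sum-of-radii ($k$-MSR) clustering in general metrics under the fair representational constraint, a standard mergeable constraint. Bandyapadhyay and Chen gave an FPT $(4+\epsilon)$-approximation for this problem and stated a lower bound against exact algorithms with runtime $f(k)n^{o(k)}$.

Assuming the Strong Exponential Time Hypothesis (SETH), we determine the optimal exponent of $n$ up to an additive constant. For every fixed $k\ge4$, it is $3k\pm O(1)$, and it is $2k\pm O(1)$ when clusters must reproduce the group proportions exactly. Thus the enumerations of centers, radii and cluster sizes each contribute an unavoidable factor of about $n^k$. We also show that if exactly $k$ nonempty clusters are required, then ETH excludes any approximation ratio in time $f(k)n^{o(k)}$. All of our lower bounds use polylogarithmically many disjoint groups.

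**2012 ACM Subject Classification** Theory of computation → Problems, reductions and completeness

**Keywords and phrases** sum-of-radii clustering, fair clustering, mergeable constraints, fine-grained complexity

## 1 Introduction

In the *$k$-min-sum-of-radii* problem ($k$-MSR), we divide $n$ points of a metric space into at most $k$ clusters and pay the total radius of the clusters. In *Fair Representational Clustering* [5, 6], the points also belong to $\ell$ disjoint groups. Group $j$ must make up a fraction between $\alpha_j$ and $\beta_j$ of every cluster.

This constraint is *mergeable*: two disjoint fair clusters have a fair union. Bandyapadhyay and Chen [1] used mergeability to obtain a $(4+\epsilon)$-approximation that is fixed-parameter tractable (FPT) in $k$. Whenever balls overlap, their algorithm merges them, so it never decides how to divide the shared points. They complemented the algorithm with a lower bound for exact solutions, which leaves the constant in the exponent undetermined.

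An exact algorithm does have to divide the shared points. The obvious method guesses the $k$ centers, the $k$ radii and the $k$ cluster sizes, and then solves a flow problem. This takes $n^{3k+O(1)}$ time, and two of the three guesses look wasteful. Feasibility is monotone in the radii, and the sizes are only $k$ integers, which suggests integer programming in fixed dimension. We show that, under SETH, essentially nothing can be saved.

### 1.1 Our Contributions

The notation $\tilde O$ hides factors polynomial in $\ell$ and $\log n$, where the degree in $\ell$ does not depend on $k$. A lower bound holds *with polylogarithmically many groups* if it holds for $\ell\le(\log n)^c$, where $c$ depends only on $k$ and $\delta$. Our main result is the following.

▶ **Theorem 1.** *Fix $k\ge4$ and $\delta>0$. Fair Representational Clustering can be solved in $\tilde O(n^{3k-2})$ time. Under SETH, it cannot be solved in $O(n^{3k-5-\delta})$ time, even with polylogarithmically many groups and all $\beta_j=1$.*

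To our knowledge, no lower bound with an exponent above $k$ was known. The additional cost comes from fairness, since unconstrained $k$-MSR takes only $n^{3k/2+O(1)}$ time (Remark 8). When the proportions are prescribed exactly, the guess of the sizes can be avoided, but the other two guesses remain necessary.

▶ **Theorem 2.** *Fix $k\ge4$ and $\delta>0$. Instances in which every cluster must have the same group proportions as the input can be solved in $\tilde O(n^{2k-1})$ time. Under SETH, they cannot be solved in $O(n^{2k-2-\delta})$ time, even with polylogarithmically many groups, all of equal size.*

Our reduction also determines how the exponent grows with the required accuracy.

▶ **Theorem 3.** *Fix $k\ge4$, $\delta>0$ and a rational $\gamma\in[0,1]$, and let $\epsilon=2^{-k}n^{-\gamma}$. Fair Representational Clustering has a $(1+\epsilon)$-approximation with runtime $n^{(2+\gamma)k+O(1)}$. Under SETH, it has none with runtime $O(n^{(2+\gamma)k-3-2\gamma-\delta})$, even with polylogarithmically many groups.*

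Finally, we consider the number of clusters. The algorithm of [1] returns at most $k$ clusters, whereas the hardness section of that paper works with exactly $k$. The next theorem shows that no FPT approximation extends to the latter version.

▶ **Theorem 4.** *Fix $k\ge4$ and $\delta>0$. Whether the input can be partitioned into exactly $k$ nonempty fair clusters can be decided in $\tilde O(n^{k-1})$ time. Under SETH, it cannot be decided in $O(n^{k-1-\delta})$ time, even with polylogarithmically many groups. Under ETH, when $k$ and $\ell$ are part of the input, no algorithm with runtime $f(k)n^{o(k)}$ achieves any approximation ratio for fair clustering with exactly $k$ nonempty clusters.*

We leave open the additive gaps in Theorems 1–3, as well as the optimal exponent for a constant number of groups.

### 1.2 Related Work

Carta et al. [7] gave an FPT $(6+\epsilon)$-approximation under mergeable constraints. After the factor $4+\epsilon$ of [1], Gadekar [9] obtained $\frac83+\epsilon$, and Grandoni, Gupta and Yadav [11] obtained $2+\epsilon$. Fair assignment to given centers is NP-hard [6], but it is FPT in $k$ and $\ell$ together [2].

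Unconstrained $k$-MSR is NP-hard [10], has no $n^{o(k)}$-time algorithm under ETH [3], and is W[2]-hard [9]. Gadekar [9] also pointed out a flaw in the reduction of [1], and his result restores its conclusion. Indeed, if fewer than $k$ clusters are allowed, the instances of that reduction have a fair solution with one cluster of radius 2. The result closest to ours is in [17, Appendix D]. It identifies $k$ as the optimal exponent for $(1+\epsilon)$-approximation without fairness, for fixed $\epsilon<1/(2^k-1)$, under the $k$-Orthogonal Vectors hypothesis. Theorem 3 with $\gamma=0$ shows that fairness roughly doubles this exponent.

We borrow several ideas. Geometrically growing radii come from Gibson et al. [10] and are also used in [9]. Splitting the variables of a formula among $k$ choices follows Pătraşcu and Williams [15]. Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer [16]. Eisenbrand and Rothvoß [8] derived hardness from rounding up multiples of rationals.

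**Roadmap.** Section 2 fixes notation, and Section 3 gives the algorithms. Section 4 proves the lower bounds in Theorems 1–3, and Section 5 proves those in Theorem 4.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbb N=\{0,1,\dots\}$. An instance consists of a metric space $(P,d)$ on $n$ points, a partition of $P$ into groups $P_1,\dots,P_\ell$, and rationals $\alpha_j,\beta_j\in[0,1]$. Numbers have $O(\log n)$ bits. A set $C\subseteq P$ is *fair* if
$$\alpha_j|C|\le|C\cap P_j|\le\beta_j|C|\quad\text{for all }j.$$
The instance has *exact proportions* if $\alpha_j=\beta_j=|P_j|/n$ for all $j$.

A *clustering* partitions $P$ into at most $k$ nonempty clusters and gives them distinct centers in $P$. The radius of a cluster is the largest distance from its center to one of its points. The *cost* is the sum of the radii, and we seek a cheapest clustering whose clusters are all fair. As in [1], a center need not belong to its own cluster. Our lower bounds also hold if it must.

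We use the following hypotheses [12], where $N$ is the number of variables. ETH states that 3-SAT has no $O(2^{\delta N})$-time algorithm for some $\delta>0$. SETH states that for every $\delta>0$ there is a $w$ such that $w$-SAT has no $O(2^{(1-\delta)N})$-time algorithm.

In our reductions, $k$ and $\delta$ are fixed, and we may assume $\delta\le1$. Under SETH, we fix $w$ so that $w$-SAT cannot be solved in $O(2^{(1-\delta/(4k))N})$ time. The input is a $w$-CNF formula $\Phi$ with $N^{O(1)}$ clauses, and $N$ is sufficiently large. We add $O(k)$ dummy variables when needed to split the variables into blocks. Constants hidden in the reductions may depend on $k$ and $w$.

## 3 Algorithms by Exhaustive Search

We first describe how to test a given set of balls $B_1,\dots,B_k$. For $I\subseteq[k]$, let $n_{I,j}$ count the points of $P_j$ that lie in exactly the balls indexed by $I$. A *fair assignment* is a partition of $P$ into nonempty fair sets $C_i\subseteq B_i$.

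▶ **Lemma 5.** *Fix $k$. Given the numbers $n_{I,j}$ and positive integers $s_1,\dots,s_k$, one can decide in $\tilde O(1)$ time whether there is a fair assignment with $|C_i|=s_i$ for all $i$.*

*Proof.* We build a flow network. Node $(I,j)$ has supply $n_{I,j}$ and an uncapacitated arc to node $(i,j)$ for each $i\in I$. Node $(i,j)$ has an arc to node $i$ with lower bound $\lceil\alpha_js_i\rceil$ and capacity $\lfloor\beta_js_i\rfloor$. Node $i$ has demand $s_i$. Integral feasible flows correspond to the desired assignments. The network has $O(\ell)$ nodes and integral data. ◀

▶ **Lemma 6.** *Fix $k$. For exact proportions, given the numbers $n_{I,j}$, one can decide in $\tilde O(1)$ time whether there is a fair assignment.*

*Proof.* Let $\Delta=\gcd_j|P_j|$. A nonempty set is fair exactly when, for some integer $q\ge1$, it has $q|P_j|/\Delta$ points of each group $j$. By Hall's theorem, a fair assignment exists if and only if there are positive integers $q_1,\dots,q_k$ with sum $\Delta$ such that
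$$\frac{|P_j|}{\Delta}\sum_{i\in I}q_i\le\Big|P_j\cap\bigcup_{i\in I}B_i\Big|\quad\text{for all }I\subseteq[k],\ j\in[\ell].$$
Integer programs with $k$ variables can be solved in time $k^{O(k)}$ times a fixed polynomial in their length [13]. ◀

▶ **Lemma 7.** *The upper bounds in Theorems 1–4 hold.*

*Proof.* We describe the search for $k$ clusters; fewer clusters are handled in the same way. Enumerate the centers $c_1,\dots,c_k$, and map each point $p$ to $(d(p,c_i))_{i\in[k]}$. For any radii, the numbers $n_{I,j}$ are orthogonal range counts. Range trees return them in $\tilde O(1)$ time after $\tilde O(n)$ preprocessing [4].

For Theorem 1, enumerate the at most $n^{k-1}$ size vectors and the at most $n^{k-1}$ choices of the first $k-1$ radii. Feasibility is monotone in the last radius, so binary search with Lemma 5 finds its least feasible value. For Theorem 2, use Lemma 6 and omit the sizes. In both cases, the assignment itself is constructed only for the best choice.

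For Theorem 3, guess the largest optimal radius $r^*$ among at most $n^2$ values. Try only radii that are multiples of $\epsilon r^*/k$ and at most $(1+\epsilon)r^*$. Rounding the optimal radii up to such values preserves feasibility and adds at most $\epsilon r^*$ to the cost. For each $r^*$, there are $O(n^{\gamma k})$ radius vectors.

For Theorem 4, set every $B_i=P$ and enumerate only the sizes. ◀

▶ **Remark 8.** Without fairness, radii $r_1,\dots,r_k$ are feasible exactly when the orthant $\prod_i(r_i,\infty)$ contains none of the mapped points. A set of $n$ points in $\mathbb R^k$ has $O(n^{\lfloor k/2\rfloor})$ maximal empty orthants, and they can be listed within that time up to logarithmic factors [14]. Hence unconstrained $k$-MSR can be solved in $n^{3k/2+O(1)}$ time.

## 4 Hardness of Clustering with at Most k Clusters

We first outline the reduction, then develop its three components, and lastly combine them. Let $t=k-1$. Each of the first $t$ clusters encodes three blocks of variables: one in its center, one in its radius, and one in its size. Cluster $k$ collects the remaining points. A falsified clause will leave the first $t$ clusters one point short in some group.

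There are three obstacles. First, merging clusters preserves fairness, so the metric must make merging too expensive. Second, a larger radius is always at least as useful as a smaller one, whereas clauses are not monotone. Third, all clusters obey the same bounds $\alpha_j$, whereas a clause must read different information from different cluster sizes. The next three subsections address these obstacles in order.

### 4.1 Forcing the Balls

Suppose $P$ is partitioned into nonempty sets $Z,A_1,\dots,A_k,G_1,\dots,G_k$, with $|G_i|\ge k+1$. Let $X\in\mathbb N$. Suppose also that every $a\in\bigcup_iA_i$ and $z\in Z$ have a *toll* $\tau(a,z)\in\{0,\dots,X+1\}$.

A *selection* consists of points $a_i\in A_i$, numbers $x_i\in\mathbb N$, and a partition $C_1,\dots,C_k$ of $P$, such that
$$\sum_{i=1}^k x_i\le X,\qquad A_i\cup G_i\subseteq C_i,\qquad \tau(a_i,z)\le x_i\ \text{ for all }z\in C_i\cap Z.$$
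The selection is *fair* if every $C_i$ is fair.

▶ **Lemma 9.** *Let $T=2^k(X+1)-1$. One can compute in $O(n^3)$ time an integer metric on $P$ with the following property. A partition of $P$ comes from a clustering of cost at most $T$ if and only if it comes from a selection.*

*Proof.* Let $R_i=2^{i-1}(X+1)$. Then
$$X+R_1+\dots+R_i=2R_i-1,\tag{1}$$
and this equals $T$ for $i=k$. Join each $a\in A_i$ to every other point of $A_i\cup G_i$ by an edge of length $R_i$. Join it to each $z\in Z$ by an edge of length $R_i+\tau(a,z)$. Let $d$ be the shortest-path metric. Every edge incident with $A_i$ has length at least $R_i$, which gives three facts.

(a) For $a\in A_i$ and $z\in Z$, we have $d(a,z)=R_i+\tau(a,z)$. Indeed, a path with two or more edges has length at least $R_i+R_1=R_i+X+1$.

(b) A point $v\in G_i$ is at distance at least $2R_i$ from every point outside $A_i\cup\{v\}$. Indeed, the first two edges of any such path are incident with $A_i$.

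(c) For $i'\ne i$, a point of $A_{i'}$ is at distance at least $R_{i'}+R_i$ from $A_i$, and at least $R_{i'}+2R_i$ from $G_i$. Here we use that no edge joins $A_{i'}$ to $A_i\cup G_i$.

By (a), a selection yields a clustering with centers $a_i$ and cost at most $\sum_i(R_i+x_i)\le T$.

Conversely, take a clustering of cost at most $T$. For $i=k,\dots,1$, we find a new cluster $C_i$ with center $a_i\in A_i$ and radius $r_i\ge R_i$. Suppose this has been done for all $i'>i$. By (1), each such cluster has $r_{i'}<R_{i'}+2R_i$, and every other cluster has radius less than $2R_i$. By (c), the clusters already found avoid $G_i$. Since $|G_i|>k$, some other cluster $C_i$ contains two points of $G_i$. By (b), its center lies in $A_i$, and so its radius is at least $R_i$.

This accounts for all $k$ clusters. The integers $x_i=r_i-R_i$ are nonnegative and sum to at most $X$. Since $X<R_1$, fact (c) gives $A_i\cup G_i\subseteq C_i$. Fact (a) gives the condition on the tolls. ◀

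A point $z\in Z$ is *free for $i$* if its toll is $0$ for all $a\in A_i$. In the constructions below, every toll that is not specified equals $X+1$, so no selection can pay it.

### 4.2 Encoding Variables in Radii

Let $i\in[t]$ and $\sigma:A_i\times\{0,\dots,X\}\to\{0,1\}$. An *$(i,\sigma)$-ladder* consists of points $z_0,\dots,z_X\in Z$ that are free for $k$ and have tolls
$$\tau(a,z_x)=x+1-\sigma(a,x)\quad\text{for }a\in A_i.$$

▶ **Observation 10.** *For $a\in A_i$ and $0\le x\le X$, exactly $x+\sigma(a,x)$ points $z$ of an $(i,\sigma)$-ladder satisfy $\tau(a,z)\le x$.*

*Proof.* The points $z_0,\dots,z_{x-1}$ qualify, and the points after $z_x$ do not. The point $z_x$ qualifies exactly when $\sigma(a,x)=1$. ◀

This count is monotone in $x$. However, once $\sum_ix_i$ is fixed, the total count over $t$ ladders depends only on the arbitrary bits $\sigma$.

For each $i\in[t]$, we give cluster $i$ a *center block* of $h$ variables and a *radius block* of $h'\le h$ variables. The $2^h$ points of $A_i$ represent the assignments to the center block. An integer $x$ encodes an assignment to the radius block through its lowest $h'$ bits. For a clause $\kappa$, let $\sigma_{\kappa,i}(a,x)=1$ if one of these two partial assignments makes a literal of $\kappa$ true, and let it be $0$ otherwise. The set $A_k$ is a single point.

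These tools already suffice for exact proportions.

▶ **Lemma 11.** *The lower bound in Theorem 2 holds.*

*Proof.* Let $h'=h$, $N=2th$, $X=t(2^h-1)$ and $Q=t(X+2)$. There is one group for each clause, and there are two further groups $E$ and $F$. Every group has $2^h+k+1$ points in each set $A_i\cup G_i$. It also has the following $Q$ points in $Z$.

- The group of clause $\kappa$ has an $(i,\sigma_{\kappa,i})$-ladder for each $i\in[t]$. It also has $t-1$ *spare* points that are free for all indices, and one point that is free only for $k$.
- Group $E$ has an $(i,\mathbf 1)$-ladder for each $i\in[t]$, where $\mathbf 1$ is the constant function. It also has $t$ points that are free only for $k$.
- The $Q$ points of $F$ are free for every $i\in[t]$. Their tolls for $A_k$ are as follows: $Q-X-t$ points have toll $0$, one point has each toll $1,\dots,X$, and $t$ points have toll $X+1$.

All groups have equal size, and a set is fair when it has equally many points of each group. We claim that a fair selection exists if and only if $\Phi$ is satisfiable.

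In a fair selection, $C_i\cap Z$ has the same number $q_i$ of points of every group, and $\sum_iq_i=Q$. Group $E$ gives $q_i\le x_i+1$ for $i\in[t]$. Group $F$ gives $q_k\le Q-X-t+x_k$. These bounds sum to at most $Q$, so they all hold with equality. The group of clause $\kappa$ now gives
$$\sum_{i=1}^t(x_i+1)\le\sum_{i=1}^t\big(x_i+\sigma_{\kappa,i}(a_i,x_i)\big)+t-1.$$
Hence some $\sigma_{\kappa,i}(a_i,x_i)$ equals $1$, and the encoded assignment satisfies $\kappa$.

Conversely, encode a satisfying assignment by points $a_i$ and numbers $x_i<2^h$. Set $x_k=X-\sum_{i\le t}x_i$. We give each $C_i$ with $i\in[t]$ exactly $x_i+1$ points of each group from $Z$. For $E$, these come from its ladder. For a clause group, $C_i$ needs a spare point only if $\sigma_{\kappa,i}(a_i,x_i)=0$, which happens for at most $t-1$ indices. For $F$, exactly $X+t-x_k=\sum_{i\le t}(x_i+1)$ points have toll above $x_k$ for $A_k$, and we distribute those. All remaining points of $Z$ go to $C_k$. This is a fair selection.

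The instance has $n=2^hN^{O(1)}$ points and $N^{O(1)}=(\log n)^{O(1)}$ groups. By Lemma 9, an $O(n^{2t-\delta})$-time algorithm decides $\Phi$ in $2^{(1-\delta/(2t))N+o(N)}$ time. This contradicts the choice of $w$. ◀

### 4.3 Encoding Variables in Cluster Sizes

A fair cluster of size $s$ needs $\lceil\alpha_js\rceil$ points of group $j$. We show that the total rounding error over $t$ clusters can detect any prescribed tuple of residues. In this subsection $t\ge2$ is arbitrary, since Section 5 uses $t=k$.

Given integers $B\ge2$, $M\ge1$ and $0\le Y\le M$, define
$$\eta=\frac1{4tB},\qquad\Lambda=\frac2\eta=8tB,\qquad S_i=\Lambda^iM,\qquad U=S_1+\dots+S_t+Y.$$
A vector $u\in\mathbb N^t$ is *regular* if $u_i=S_i+y_i$, where $y_i\in\mathbb N$ and $\sum_iy_i=Y$. We call the $y_i$ its *offsets*. A *test* is a pair $(\lambda,K)$ with rational $\lambda\in(0,1)$ and $K\in\mathbb N$. The vector $u$ *passes* the test if $\sum_i\lceil\lambda u_i\rceil\le K$.

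The scales $S_i$ are far apart, so one multiplier can act on all of them almost independently. This is the classical nested-interval argument for lacunary sequences.

▶ **Lemma 12.** *Given rationals $\xi_1,\dots,\xi_t$, one can compute a rational $\theta\in[0,\eta/M]$ such that $\theta S_i\in\xi_i+[0,\eta]+\mathbb Z$ for all $i\in[t]$.*

*Proof.* The values of $\theta$ satisfying condition $i$ form intervals of length $\eta/S_i=2/S_{i+1}$, repeating with period $1/S_i$. Every closed interval of length $2/S_i$ contains one of them. Starting from $[0,2/S_1]=[0,\eta/M]$, choose such intervals in a nested fashion for $i=1,\dots,t$. Return the left endpoint of the last one, which lies in $(\xi_t+\mathbb Z)/S_t$. ◀

▶ **Lemma 13.** *Let $2\le m\le B$ be an integer and $\rho\in\{0,\dots,m-1\}^t$. One can compute a test $(\lambda,K)$ with $\lambda\ge1/B$ and $\lambda U\le K\le U$, such that the following holds for every regular $u$. If $y_i\equiv\rho_i\pmod m$ for all $i$, then $\sum_i\lceil\lambda u_i\rceil=K+1$. Otherwise, $u$ passes the test.*

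*Proof.* Apply Lemma 12 with $\xi_i=\eta-(S_i+\rho_i)/m$, and set
$$\lambda=\frac1m+\theta,\qquad H=\lambda U+t-\frac1m,\qquad K=\lceil H\rceil-1.$$
We have $1/B\le\lambda\le9/16$ and $U\ge16t$. It follows that $\lambda U\le K\le U$.

Let $u$ be regular. Since $0\le\theta y_i\le\eta$,
$$\lambda u_i\equiv\frac{y_i-\rho_i}{m}+e_i\pmod 1\qquad\text{for some }e_i\in[\eta,3\eta].$$
As $3\eta<1/(tm)$, the fractional part of $\lambda u_i$ is
$$f_i=\frac{(y_i-\rho_i)\bmod m}{m}+e_i\in(0,1).$$
Therefore $\sum_i\lceil\lambda u_i\rceil=\lambda U+t-\sum_if_i$.

If all the congruences hold, then $0<\sum_if_i<1/m$. The sum of ceilings is then an integer strictly between $H$ and $H+1$, so it equals $K+1$. If some congruence fails, then $\sum_if_i>1/m$. The sum of ceilings is then less than $H$, so it is at most $K$. ◀

We now choose $B$ and $M$ for the formula $\Phi$. Give each $i\in[t]$ a *size block* of $h=\Theta(N)$ variables. Let $b=\lceil2\log_2N\rceil$, and divide each size block into $\nu=\lceil h/b\rceil$ chunks of at most $b$ variables. By the prime number theorem, there are distinct primes $p_1,\dots,p_\nu\in[2^b,2^{b+1}]$. Their product $\Pi$ satisfies $2^h\le\Pi\le2^{h+o(h)}$.

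An integer $y$ encodes an assignment to a size block: chunk $c$ receives the lowest bits of $y\bmod p_c$. By the Chinese remainder theorem, every assignment is encoded by some $0\le y<\Pi$. We set
$$M=t\Pi,\qquad B=2^{(b+1)(w+1)}=N^{O(1)}.$$

For a clause $\kappa$, let $m_\kappa$ be the product of the primes $p_c$ such that $c=1$ or $\kappa$ has a variable in chunk $c$ of some size block. Then $2\le m_\kappa\le B$. The values that $y_1,\dots,y_t$ give to the variables of $\kappa$ depend only on their residues modulo $m_\kappa$.

A *bad pair* is a pair $j=(\kappa,\rho)$ with $\rho\in\{0,\dots,m_\kappa-1\}^t$, such that the assignment to the size blocks encoded by $\rho$ makes no literal of $\kappa$ true. We say that $y$ *matches* $j$ if $y_i\equiv\rho_i\pmod{m_\kappa}$ for all $i$. Thus $y$ makes no literal of $\kappa$ true exactly when it matches a bad pair with clause $\kappa$.

Let $D=N^{O(1)}$ be the number of bad pairs. For each bad pair $j$, let $(\lambda_j,K_j)$ be the test from Lemma 13.

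### 4.4 The Reduction and its Analysis

Again let $t=k-1$, and let $N=t(2h+h')$. Each $i\in[t]$ has a center block, a radius block and a size block. For all integers
$$0\le X\le t(2^{h'}-1),\qquad0\le Y\le M,$$
we construct an instance $\mathcal I_{X,Y}$. Let $L=2D+2$. The instance has $n=L(U+S_k)$ points, all upper bounds $\beta$ equal $1$, and the groups are as follows.

- The *unit group* has lower bound $1/L$. For each $i\in[k]$, it has $S_i$ points that form $A_i\cup G_i$. It has $Y$ further points in $Z$, which are free exactly for the indices in $[t]$.
- The group of a bad pair $j=(\kappa,\rho)$ has lower bound $\lambda_j/L$ and lies in $Z$. It has an $(i,\sigma_{\kappa,i})$-ladder for each $i\in[t]$. It also has a *pool* of $K_j-X$ points that are free for all indices, and $S_k$ points that are free only for $k$.
- The *filler group* has lower bound $0$ and brings the number of points to $n$. Its points lie in $Z$ and are free for all indices.

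The metric is given by Lemma 9. To see that the construction is well defined, note that $S_i\ge2^h+k+1$ and
$$X+1\le M\le\lambda_jS_1\le K_j.\tag{2}$$
Moreover, $tM+U\le(t+2)S_t\le S_k$, so the group of a bad pair has at most $2S_k$ points. Hence the number of filler points is positive. Since $K_j\ge\lambda_jU$, the set $P$ is itself fair, so the instance is feasible.

▶ **Lemma 14.** *The formula $\Phi$ is satisfiable if and only if some $\mathcal I_{X,Y}$ has a fair selection.*

*Proof.* Take a fair selection, and let $u_i$ be the number of unit points in $C_i$. Fairness gives $|C_i|\le Lu_i$. Both sides sum to $n$, so $|C_i|=Lu_i$ for every $i$. The $Y$ unit points in $Z$ cannot belong to $C_k$. Therefore $(u_1,\dots,u_t)$ is regular, with some offsets $y$.

Suppose that the assignment encoded by $(a_i,x_i,y_i)_{i\in[t]}$ falsifies a clause $\kappa$. Then $y$ matches a bad pair $j=(\kappa,\rho)$. By fairness and Lemma 13, the first $t$ clusters contain at least
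$$\sum_{i=1}^t\lceil\lambda_ju_i\rceil=K_j+1$$
points of group $j$. On the other hand, every $\sigma_{\kappa,i}(a_i,x_i)$ is $0$. By Observation 10, these clusters contain at most $\sum_{i\le t}x_i+K_j-X\le K_j$ such points. This is a contradiction, so $\Phi$ is satisfied.

Conversely, encode a satisfying assignment by points $a_i$ and numbers $x_i<2^{h'}$ and $y_i<\Pi$. Choose $X=\sum_{i\le t}x_i$ and $Y=\sum_{i\le t}y_i$, and set $x_k=0$. Let $u_i=S_i+y_i$ for $i\in[t]$, and let $u_k=S_k$. Give $C_i$ exactly $u_i$ unit points, including $A_i\cup G_i$.

Consider a bad pair $j=(\kappa,\rho)$. For $i\in[t]$, give $C_i$ the $x_i+\sigma_{\kappa,i}(a_i,x_i)$ points of its ladder whose toll is at most $x_i$. By (2), there are at most $\lambda_ju_i$ of them. Add pool points until $C_i$ has exactly $\lceil\lambda_ju_i\rceil$ points of this group. The number of pool points needed is
$$\sum_{i=1}^t\lceil\lambda_ju_i\rceil-X-\sum_{i=1}^t\sigma_{\kappa,i}(a_i,x_i).$$
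If $y$ does not match $j$, the first sum is at most $K_j$. If it does, the first sum is $K_j+1$. In that case $\kappa$ is satisfied by a center block or a radius block, so the last sum is at least $1$. The pool therefore suffices in both cases. The rest of the group goes to $C_k$, which receives between $u_k$ and $2u_k$ of its points.

Each $C_i$ now has at most $(2D+1)u_i$ points. Distribute the filler points so that $|C_i|=Lu_i$ for all $i$. Every lower bound is met, and we obtain a fair selection. ◀

▶ **Lemma 15.** *The lower bound in Theorem 3 holds, even when all $\beta_j=1$.*

*Proof.* Set $h'=\lfloor\gamma h\rfloor$, so that $N=(2+\gamma)th-O(1)$. Since $\Lambda$ and $L$ are polynomial in $N$, every instance satisfies
$$\Lambda2^h\le n\le2^{h+o(h)}.$$
It has $D+2=(\log n)^{O(1)}$ groups, and its numbers have $O(\log n)$ bits. There are at most $2^{(1+\gamma)h+o(h)}$ instances.

We have $X+1\le n^\gamma$. For $\gamma=0$, this holds because $X=0$. For $\gamma>0$, it holds because $X+1\le t2^{\gamma h}$ and $\Lambda^\gamma\ge t$ for large $N$. Hence $\epsilon T<1$, where $T$ is the threshold of Lemma 9. All costs are integers, so a $(1+\epsilon)$-approximation decides whether the optimum is at most $T$. By Lemmas 9 and 14, running it on all instances decides $\Phi$.

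Suppose that its runtime is $O(n^{e-\delta})$, where
$$e=(2+\gamma)k-3-2\gamma=(2+\gamma)t-1-\gamma.$$
Since $e\ge5$, this bound also covers the construction of an instance. The total time is
$$2^{(1+\gamma+e-\delta)h+o(h)}=2^{((2+\gamma)t-\delta)h+o(h)}\le2^{(1-\delta/(3t))N+o(N)},$$
which contradicts the choice of $w$. ◀

An exact algorithm is in particular a $(1+\epsilon)$-approximation, and $\gamma=1$ gives $e=3k-5$. Theorems 1 and 3 thus follow from Lemmas 7 and 15, and Theorem 2 follows from Lemmas 7 and 11.

## 5 Hardness of Clustering with Exactly k Clusters

In Section 4, the metric forced the cluster sizes to be regular. With exactly $k$ clusters, fairness alone can do this. We use the notation of Section 4.3 with $t=k$ and $N=kh$, so that every variable lies in a size block.

▶ **Lemma 16.** *One can compute $k+1$ tests, each with $K\le U$, with the following property. A vector of $k$ positive integers with sum $U$ passes all of them if and only if it is a permutation of a regular vector.*

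*Proof.* For each $r\in[k]$, take the test $(1-1/S_r,\ U-\lfloor U/S_r\rfloor)$. A vector $u$ with sum $U$ passes it exactly when $\sum_i\lfloor u_i/S_r\rfloor\ge\lfloor U/S_r\rfloor$. The reverse inequality always holds, so passing is equivalent to
$$\sum_{i=1}^k(u_i\bmod S_r)=U\bmod S_r=Y+S_1+\dots+S_{r-1}.\tag{3}$$
Regular vectors satisfy (3).

For the last test, apply Lemma 12 with all $\xi_i=-2\eta$, and take $(\theta,\lfloor\theta U+\frac12\rfloor)$. Here $\theta>0$, because $\theta S_1$ is not an integer. A vector with sum $U$ passes exactly when
$$\sum_i\big(\lceil\theta u_i\rceil-\theta u_i\big)\le\tfrac12.$$
For a regular vector, $\theta u_i\in[-2\eta,0]+\mathbb Z$, so the left side is at most $2k\eta\le\frac12$. Tests are invariant under permutations, which proves one direction.

Now suppose that $u$ passes all the tests. If $1\le u_i\le M$, then $\theta u_i\in(0,\eta]$, and this coordinate alone contributes more than $\frac12$ to the last test. Hence $u_i>M$ for every $i$. Write
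$$u_i=y_i+\sum_{r=1}^kd_{ir}S_r$$
with nonnegative integers $y_i$ and $d_{ir}$, where $y_i<S_1$ and $d_{ir}<\Lambda$ for $r<k$. The equations (3) and $\sum_iu_i=U$ give $\sum_iy_i=Y$ and $\sum_id_{ir}=1$ for every $r$. Since $u_i>M\ge y_i$, every coordinate has a nonzero digit. There are only $k$ nonzero digits in total, so $(d_{ir})$ is a permutation matrix. ◀

For each $0\le Y\le M$, consider the tests of Lemma 16 together with the tests of all bad pairs. Let $L=D+k+3$. The instance $\mathcal J_Y$ has $n=LU$ points at pairwise distance $1$, and all upper bounds $\beta$ equal $1$. Its groups are as follows.

- The unit group has $U$ points and lower bound $1/L$.
- Each test $(\lambda,K)$ has a group with $K$ points and lower bound $\lambda/L$.
- The filler group contains the remaining points and has lower bound $0$.

▶ **Lemma 17.** *The formula $\Phi$ is satisfiable if and only if some $\mathcal J_Y$ has a partition into exactly $k$ nonempty fair sets.*

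*Proof.* Take such a partition, and let $u_i$ count the unit points in part $i$. As in Lemma 14, this part has size $Lu_i$, so $u_i\ge1$. It contains at least $\lceil\lambda u_i\rceil$ points of the group of each test $(\lambda,K)$. Thus $u$ passes every test. By Lemma 16, we can reorder the parts so that $u$ is regular. By Lemma 13, its offsets match no bad pair, so they encode a satisfying assignment.

Conversely, encode a satisfying assignment by offsets $y_i<\Pi$, and let $Y=\sum_iy_i$. The resulting regular vector $u$ passes every test. Give part $i$ exactly $u_i$ unit points. For each test, $\sum_i\lceil\lambda u_i\rceil\le K\le\sum_iu_i$. We can therefore distribute its group so that part $i$ receives between $\lceil\lambda u_i\rceil$ and $u_i$ points. Finally, use the filler points to bring part $i$ to size $Lu_i$. All parts are nonempty and fair. ◀

*Proof of Theorem 4.* The upper bound is part of Lemma 7. There are $2^{h+o(h)}$ instances $\mathcal J_Y$. Each has $n=2^{h+o(h)}$ points and polylogarithmically many groups, and can be built in $O(n^2)$ time. By Lemma 17, an $O(n^{k-1-\delta})$-time algorithm decides $\Phi$ in $2^{(1-\delta/k)N+o(N)}$ time. This contradicts the choice of $w$.

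An approximation algorithm with any ratio decides feasibility: we run it up to its time bound and check its output. Suppose that its runtime is $f(k)n^{g(k)}$, where $2\le g(k)=o(k)$. For every fixed $k\ge4$, the reduction with $w=3$ then solves 3-SAT in $2^{(1+g(k))N/k+o(N)}$ time. Taking $k$ sufficiently large contradicts ETH. ◀
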